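# CHARACTERIZING ESSENTIAL GRAPHS FOR CHAIN GRAPH MODELS WITH LWF, AMP AND MVR COMPONENTS

Claude

*Autonomous unpublished manuscript*

Andersson and Perlman represented each Markov equivalence class of AMP chain graphs by an essential graph and characterized the graphs that arise in this way. We extend both results to chain graphs in which every component has its own interpretation: LWF, AMP, multivariate regression (MVR), or the marginal AMP combination of the last two. For every choice of permitted line types, each equivalence class is represented by one essential graph. It is Markov equivalent to the members of the class, and can be taken to be a member if LWF or AMP lines are permitted. Essential graphs are completely characterized, and can be constructed and recognized in polynomial time. For AMP chain graphs they coincide with those of Andersson and Perlman, whose condition on the complete subsets of a component is replaced by the strong connectivity of one digraph. If Gaussian components of Drton's type III are also admitted, a class need not have any representative chain graph that is independent of the names of the variables.

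**1. Introduction.** A chain graph (CG) arranges variables in a sequence of blocks, with lines inside blocks and arrows between them. Three Markov properties for CGs are in common use: LWF [8, 10], AMP [2] and MVR [4]. Each restricts the conditional distribution of a block given the earlier blocks, so different blocks may obey different properties. Peña's marginal AMP (MAMP) graphs [12] combine AMP and MVR lines even within one block. Lauritzen and Sadeghi [9] gave a separation criterion that covers all of these combinations. We call the resulting graphs *multitype chain graphs*.

Many graphs can describe the same model, so model search requires one representative for each Markov equivalence class and a way of recognizing representatives. For acyclic digraphs (ADGs) this is provided by the essential graph of [1]. For LWF graphs it is provided by Frydenberg's largest CG [8], characterized in [15, 21]. Andersson and Perlman [3] proved that the AMP essential graph belongs to its class (their Theorem 3.2) and characterized it (their Theorem 5.1). Algorithms for this graph appear in [13, 17], and a different AMP representative in [16]. Essential graphs for MVR models are treated in [18].

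Two later developments reach beyond a single interpretation. Distinguished members of MAMP classes were obtained in [12, 14], but MAMP graphs have no LWF components. Meek and Sadeghi [11] gave a canonical representation for a large family that includes mixtures of LWF and MVR components, but has no AMP lines. To our knowledge, no characterization like that of [3] has been published for MAMP graphs, or for any family containing both the LWF and the AMP graphs.

Here we obtain one for all multitype chain graphs. The rule of [3] keeps an arrow if it occurs in some member of the class and is reversed in none. That rule can change the model once LWF lines are permitted (Example 4.1). We use instead the smallest CG containing all maximally oriented members, which agrees with the rule of [3] whenever LWF lines are excluded.

Section 3 gives the operations that preserve a model, including one that splits an LWF component off an AMP component. Section 4 shows that the essential graph represents its class (Theorem 4.1). Section 5 contains the characterization (Theorem 5.1), its form for AMP and MAMP graphs (Corollary 5.1), and the algorithms. Section 6 shows that the remaining Markov property in Drton's classification [7] cannot be included. The proofs do not use the results of [3].

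**2. Graphical terminology.** Graphs are finite and simple, with vertex set $V$, and each edge is an arrow or a line. The words *walk*, *path*, *chordless*, *connected* and *complete* refer to the skeleton. A walk is *descending* if all its arrows point forward. A CG has no descending cycle that contains an arrow. *Component* always means chain component, while the maximal connected subsets of a vertex set are its *pieces*. A component is *terminal* if no arrow leaves it. A *height function* for a CG is a real function on $V$ that increases along arrows and whose level sets are the components.

For $D\subseteq V$, $G_D$ is the induced subgraph. The sets $\mathrm{pa}(D)$ and $\mathrm{nb}(D)$ consist of the vertices outside $D$ that send an arrow, respectively a line, to $D$, and $\mathrm{bd}(D)=\mathrm{pa}(D)\cup\mathrm{nb}(D)$. A vertex $x\notin D$ *feeds* $D$ if it is adjacent to $D$ and all its edges to $D$ are arrows into $D$. A *flag* of a component $\tau$ is a chordless path $a\to b-c$ with $b,c\in\tau$. We write $G\subseteq H$, and say that $H$ *contains* $G$, if the skeletons agree and every arrow of $H$ is an arrow of $G$.

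DEFINITION 2.1. A *multitype chain graph* (MCG) is a CG whose lines are labeled L, A or M, subject to three conditions.

T1: In each component, either all lines or no lines are labeled L.

T2: The ends of an M-line are not joined by a path of A-lines.

T3: An *M-vertex*, that is, an end of an M-line, is not the middle vertex of a chordless path of two A-lines.

A component with an A-line or an M-line is an *R-component*. All others, including singletons, are *L-components*. The relation $\subseteq$ ignores labels.

The labels L, A and M stand for the solid lines, dotted lines and arcs of [9], and T2 and T3 are Peña's conditions. For $T\subseteq\{\mathrm L,\mathrm A,\mathrm M\}$, a *$T$-graph* is an MCG with all labels in $T$.

An arrow has the marks *tail* and *head* at its ends. An M-line has two heads, and an A-line has two *dots*. A *section* of a walk is a maximal subwalk of L-lines, possibly a single vertex. It is bounded by two marks, where an end of the walk counts as a tail. It is a *collider* if these are two heads, or a head and a dot. Its *status* is whether or not it is a collider.

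A walk is *open* given $Z$ if the sections that meet $Z$ are exactly the colliders. For disjoint sets $S_1,S_2,Z$, we say that $Z$ *separates* $S_1$ from $S_2$ if no open walk joins them. By [9], Section 3, this gives the ADG, LWF, AMP, MVR and MAMP models when $T$ is $\varnothing$, $\{\mathrm L\}$, $\{\mathrm A\}$, $\{\mathrm M\}$ and $\{\mathrm A,\mathrm M\}$, respectively. Let $\mathcal P(G)$ be the set of distributions on $\mathbb R^V$ under which every separation of $G$ is a conditional independence. Two MCGs are (Markov) *equivalent* if these sets agree.

A *collision* is a chordless path whose interior is a single collider. Collisions are the triplexes of an AMP graph and the complexes of an LWF graph.

LEMMA 2.1. (a) *If a walk has a forward arrow and later a backward arrow, it has a collider between them.*

(b) *A chordless path that begins with a forward arrow and contains no collision is descending.*

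(c) *If two nonadjacent vertices feed a connected set $D$, then some chordless path between them, with interior in $D$, contains a collision.*

PROOF. For (a), take a closest such pair of arrows, so that only lines lie between them. The section entered by the first arrow is a collider. Parts (b) and (c) follow, using a shortest path in (c). □

**3. Splitting and relabeling chain components.** In the *modified marking*, every end of a line at an M-vertex is counted as a head. A walk is *taut* if any two consecutive lines of it in an R-component form a chordless path.

LEMMA 3.1. *The two markings give the same colliders on a taut walk, and define the same separations. Under the modified marking, a shortest open walk between two vertices is taut.*

PROOF. The markings disagree only on the status of an M-vertex $v$ lying between two A-lines $u-v-w$ of the walk. By T2 and T3, either $u=w$ or $u-w$ is an A-line, so the walk is not taut.

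In a walk that is open for the original marking, replace such a subwalk by $u$ or by $u-w$. In the second case no mark changes. In the first, two occurrences of $u$ with equal status are fused. Their remaining marks are both heads or both not heads, so the status is preserved. Hence a shortest open walk for the original marking is also open for the modified one.

Under the modified marking, all lines at a vertex of an R-component have the same mark there. The same replacement therefore shortens any open walk that is not taut. A shortest one is thus taut, and so is open for the original marking. □

The next lemma is the necessity half of the familiar equivalence criteria [2, 8, 12], in the form needed here. We use it constantly without reference.

LEMMA 3.2. *Equivalent MCGs $G$ and $H$ have the same skeleton and the same collisions.*

PROOF. We first separate any two nonadjacent vertices $a,b$ of $G$. Let $h$ be a height function and assume $h(a)\le h(b)$. Let $\tau$ be the component of $b$, and put $W=\{v:h(v)<h(b)\}$. Define $Y$ as follows:

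1. If $\tau$ is an L-component, $Y=\tau$.
2. If $\tau$ is an R-component and $a\notin\tau$, $Y=\varnothing$.
3. Otherwise, $Y$ consists of the vertices of $\tau$ that are not M-vertices.

Suppose that a walk from $a$ to $b$ is open given $Z=(W\cup Y)\setminus\{a,b\}$, under the modified marking. By Lemma 2.1(a) it stays in $W\cup\tau$. The tail of any of its arrows lies in $W\setminus Z$, so equals $a$. Its last maximal subwalk $\rho$ in $\tau$ therefore has at least one line. In case 1, $\rho$ is a noncollider that meets $Z$. In case 2, the first vertex of $\rho$ is a collider outside $Z$. In case 3, the walk has no arrows, and its penultimate vertex is a collider iff it is outside $Z$. Each case is a contradiction.

If $a,b$ are adjacent in $H$ but not in $G$, let $\pi$ be that edge. If the skeletons agree but the collisions do not, let $\pi$ be a shortest path that is a collision in just one graph, say $G$. No proper subpath of $\pi$ is a collision in $G$, hence none is in $H$. In both situations $\pi$ has no collider in $H$, while in $G$ its ends are separated by a set disjoint from $\pi$.

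Take a stationary Gaussian Markov chain along $\pi$ with correlation $1/2$, and make all other variables independent. This distribution lies in $\mathcal P(H)$, because a subpath of $\pi$ is open in $H$ given any set that it avoids. It does not lie in $\mathcal P(G)$. □

All three labels can be needed in one model. Suppose that $G$ has the following induced subgraphs: $p\to a-b\leftarrow q$ labeled L; a path $c-d-e$ labeled A, together with $r\to d$; and a chordless 4-cycle labeled M. Their collisions force an L-line, an A-line and an M-line, respectively, in every equivalent MCG.

DEFINITION 3.1. The *blocking digraph* $B_\tau$ of an R-component $\tau$ has vertex set $\tau$. For a line $u-k$, it has the arc $(u,k)$ if there is a collision $(v,u,k)$ or a chordless path $u-k-v$ of two A-lines.

The arcs are analogous to the blocked edge ends used in [13, 17].

DEFINITION 3.2. Let $\kappa$ be a nonempty proper subset of a component $\tau$, and put $\alpha=\mathrm{nb}(\kappa)$. Form $G^\kappa$ by turning all lines between $\alpha$ and $\kappa$ into arrows into $\kappa$. This is a *split* in the following three cases.

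(L) $\tau$ is an L-component and $\kappa$ is *detachable*: $\kappa$ is connected, $\alpha$ is complete, and $\mathrm{pa}(\kappa)\subseteq\mathrm{pa}(s)$ for all $s\in\alpha$.

(R) $\tau$ is an R-component and no arc of $B_\tau$ enters $\kappa$.

(X) $\tau$ is an R-component and $\kappa$ is *convertible*: $\kappa$ is connected, $\alpha$ is complete, $\kappa\cup\alpha$ has no M-vertex, and $\mathrm{pa}(\kappa\cup\alpha)\subseteq\mathrm{pa}(k)$ for all $k\in\kappa$. In this case the lines inside $\kappa$ are relabeled L.

Clearly $G^\kappa$ is an MCG. Case (L) is the LWF split of [20], and (R) combines and extends the AMP and MVR splits of [3, 17]. Case (X) changes the interpretation.

LEMMA 3.3. *A split preserves all separations.*

PROOF. Put $H=G^\kappa$ and fix $Z$. We convert an open walk of either graph into an open walk of the other with the same ends. A *passage* is a maximal subwalk in $\tau$, and its *flanks* are the two marks that bound it. No mark outside $\tau$ will change, so passages can be treated separately.

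*Case* (L). The set $U=\tau\setminus\kappa$ is connected and $\mathrm{pa}(U)=\mathrm{pa}(\tau)$. If both flanks are heads, the passage meets $Z$ by Lemma 2.1(a), so it is open in $G$. In $H$, join the two flanking parents through $U$. Visit $Z\cap U$ if this set is nonempty. Otherwise make one detour $s\to k-\cdots-k\leftarrow s$ through $Z\cap\kappa$.

Suppose that at most one flank is a head. In either graph, every collider in the passage is then a maximal subwalk in $\kappa$ lying between two vertices of $\mathrm{bd}_G(\kappa)$, at least one of them in $\alpha$. Two such vertices are equal or adjacent, so all subwalks of this kind can be cut out. The result has the same flanks, avoids $Z$, and has no collider in either graph.

*Case* (R). Call a line $u-k$ *crossing* if $u\notin\kappa$ and $k\in\kappa$. For such a line in $G$:

(i) there is no collision $(v,u,k)$, and in particular $\mathrm{pa}(u)\subseteq\mathrm{pa}(k)$;

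(ii) every chordless path $u-k-v$ in $\tau$ is a collision.

Take a taut open walk in $G$. By (i) and (ii), the only vertices whose status changes in $H$ are the middle vertices of subwalks $p\to u-k$ with $u-k$ crossing. Replacing these subwalks by $p\to k$ gives an open walk in $H$.

For the converse, M-vertices are those of $G$, and $N[v]=\mathrm{nb}_G(v)\cup\{v\}$. Let $u-k$ be crossing. If $u$ is an M-vertex, then $N[u]\subseteq N[k]$ by (i) and T3, and so $k$ is an M-vertex by T2. If $k$ is not an M-vertex, then $N[k]\subseteq N[u]$ by (ii).

Take a shortest open walk in $H$ for its modified marking. It is taut. By (i), it has no subwalk $p\to u\to k$ with $p\notin\tau$ and $u,k\in\tau$. Hence each end $x,y$ of a nontrivial passage lies in $Z$ iff its flank is a head. Call $v\in\tau$ *good* if $v\in Z$ holds exactly when $v$ is an M-vertex. By Lemma 3.1, it suffices to join $x$ to $y$ in $G_\tau$ by a possibly trivial path with good interior vertices.

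By tautness, an interior term of the passage that is not good is an end of a crossing arrow $u\to k$ of the walk.

- If the term is $u$, then $u\notin Z$, so $u$ and $k$ are M-vertices. This occurrence of $k$ is a collider or an end of the passage, so $k$ is good or lies in $\{x,y\}$. Replace $u$ by $k$.
- If the term is $k$, then $k\in Z$, so neither $k$ nor $u$ is an M-vertex. Since $u\notin Z$, $u$ is good. Replace $k$ by $u$.

Each replacement can only enlarge $N[\cdot]$, so consecutive terms remain equal or adjacent. The resulting sequence contains the required path.

*Case* (X). Let $Q$ be the common parent set in $G$ of the vertices of $\kappa$. Every head at a vertex of $\alpha$ belongs to an arrow from $Q$. Take a shortest open walk in either graph. If that graph is $H$, there is no subwalk $q\to s\to k$ with $s\in\alpha$ and $k\in\kappa$, since $q\to k$ is shorter.

Let $\rho$ be a maximal subwalk in $\kappa$. On each side it is bounded by a tail, an arrow from $Q$, or an edge to $\alpha$.

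- It does not lie between $s,s'\in\alpha$, since that part of the walk could be replaced by $s$ or by $s-s'$.
- If it lies between $Q$ and a tail, or between $Q$ and $Q$, it is a single vertex. Indeed, one can go from $Q$ directly to its last vertex, respectively to one of its vertices in $Z$.
- If it lies between $\alpha$ and $Q$, its end next to $Q$ is its only term in $Z$. This follows from openness in $G$, and from minimality in $H$.
- In the remaining cases it avoids $Z$.

In all cases $\rho$ is open in both graphs. Outside $\kappa$, the status depends on the graph only at the middle vertex of a subwalk $q\to s-k$. Such subwalks occur only if the walk was taken in $G$, and we then replace them by $q\to k$. □

Call a component *plain* if none of its lines lies in a collision with three vertices. Every L-component is plain.

LEMMA 3.4. *The following changes preserve all separations:*

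(a) *changing labels between* A *and* M*, provided that the result is an MCG with the same collisions;*

(b) *labeling a plain R-component* L*, or labeling an L-component without flags* A.

PROOF. In (a), taut walks keep their colliders. A plain R-component has no flags, and by (a) it can be labeled A throughout. The argument for case (X), with $\kappa=\tau$ and $\alpha=\varnothing$, now gives (b). □

**4. The essential graph for a multitype chain graph model.** Fix $T\subseteq\{\mathrm L,\mathrm A,\mathrm M\}$, and let $\mathcal G$ be an equivalence class of $T$-graphs. A member is *minimal* if it is minimal for $\subseteq$, that is, if no member has all its arrows and more. Every member contains a minimal member.

DEFINITION 4.1. The *essential graph* $\mathcal G^*$ is the smallest CG that contains every minimal member of $\mathcal G$. Thus one keeps the arrows common to all minimal members, makes all other edges lines, and then turns every arrow on a descending cycle into a line.

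EXAMPLE 4.1. Let $\mathrm L\in T$. Take L-lines $c_1-x-c_2$, and two nonadjacent vertices $p,q$ with arrows to $c_1$ and $c_2$. Both $\{x,c_2\}$ and $\{x,c_1\}$ are detachable, so $c_1\to x$ and $c_2\to x$ each occur in a member. Neither is reversed in a member, since $(p,c_i,q)$ is a collision while $(p,c_i,x)$ and $(q,c_i,x)$ are not. The rule of [3] would therefore create the new collision $c_1\to x\leftarrow c_2$.

The *closure graph* $\Gamma_\tau$ of a component $\tau$ is the skeleton on $\tau\cup\mathrm{pa}(\tau)$, with $\mathrm{pa}(\tau)$ made complete. A nonempty connected proper subset $\kappa$ of an L-component is detachable iff $\mathrm{bd}(\kappa)$ is complete in $\Gamma_\tau$. A *root* of $\tau$ is a vertex $r\in\tau$ with $\mathrm{pa}(r)=\mathrm{pa}(\tau)$.

DEFINITION 4.2. A component $\tau$ is *soft* if it is plain and, in case $\mathrm L\notin T$, $\Gamma_\tau$ is chordal. Otherwise it is *hard*. An MCG is *admissible* if its soft components are labeled L and its hard components have labels in $T$. It is *reduced* if, in addition, every hard component $\tau$ has $B_\tau$ strongly connected and, in case $\mathrm L\in T$, has no convertible subset.

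Singletons are soft, and the hard components of an admissible graph are R-components. By Lemma 3.4(b), any $T$-graph can be relabeled to be admissible. Note that an admissible graph may have L-lines even if $\mathrm L\notin T$. The properties of a component just defined depend only on its labeled lines and incoming arrows, so they are not affected by splits of other components.

LEMMA 4.1. (a) *If $\kappa$ is detachable in $\tau$, then $\tau$ is soft in $G$ iff $\kappa$ and $\tau\setminus\kappa$ are soft in $G^\kappa$.*

(b) *Every admissible $G$ contains an equivalent reduced $T$-graph $G'$ with no detachable set. If $G$ is reduced, $G'$ can be chosen with the same hard components.*

(c) *A minimal member, labeled admissibly, is reduced and has no detachable set.*

PROOF. (a) The two new closure graphs are induced subgraphs of $\Gamma_\tau$. Their union is $\Gamma_\tau$, and they meet in the complete set $\mathrm{bd}(\kappa)$. Hence both are chordal iff $\Gamma_\tau$ is.

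(b) Apply splits for as long as possible, using (X) only if $\mathrm L\in T$, and label new soft components L. If $B_\tau$ is not strongly connected, some nonempty proper subset has no entering arc. The final graph is therefore reduced. If $G$ is reduced, then by (a) only soft components are split and only soft components are created.

If $\mathrm L\notin T$, we must check that no L-line remains. A chordal graph is complete or has two nonadjacent simplicial vertices [5]. So a nontrivial soft component $\tau$ contains a simplicial vertex of $\Gamma_\tau$, and this vertex is detachable.

(c) Otherwise the construction in (b) gives a strictly smaller member. □

Minimal members will always be labeled admissibly. The next proof starts from a terminal component, as does that of [3], Theorem 5.1. For $T=\{\mathrm A,\mathrm M\}$, compare [12].

LEMMA 4.2. *Let $\tau$ be a hard component of a reduced graph $G$, and let $H$ be equivalent to $G$.*

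(a) *If $H$ is a $T$-graph, then $H_\tau$ has no arrow.*

(b) *If $H$ is reduced, then $\tau$ is a hard component of $H$ and $\mathrm{pa}_H(\tau)=\mathrm{pa}_G(\tau)$.*

PROOF. (a) Suppose not. Let $\kappa\ne\tau$ be a terminal component of $H_\tau$, and put $\alpha=\mathrm{nb}_G(\kappa)$. Every vertex of $\alpha$ feeds $\kappa$ in $H$. Some arc $(u,k)$ of $B_\tau$ enters $\kappa$. Since $u\to k\in H$, there is no collision $(v,u,k)$, so $G$ has a chordless path $u-k-k'$ of A-lines. This is not a collision in $H$, and $k\to k'\notin H$. Hence $k-k'$ is an L-line of $H$. It follows that $\mathrm L\in T$ and that

(4.1) no edge inside $\kappa$ lies in a collision with three vertices.

We obtain a contradiction by showing that $\kappa$ is convertible in $G$.

Let $\beta$ be the set of vertices reachable from $k$ by A-lines of $G$. By T2, all edges inside $\beta$ are A-lines, and all lines leaving $\beta$ are M-lines. Let $\kappa_0$ be the piece of $\kappa\cap\beta$ containing $k$. Suppose that $m-w$ is an M-line with $w\in\kappa_0$. By (4.1), $m$ is adjacent to every neighbor of $w$ in $\kappa_0$, and these edges are again M-lines. Continuing through $\kappa_0$, we find that $k$ is an M-vertex, contrary to T3. So $\kappa_0$ has no M-vertex, whence $\kappa_0=\kappa$ and $\alpha\subseteq\beta$. Since $\beta$ contains no collision, $\alpha$ is complete by Lemma 2.1(c) applied in $H$.

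Let $s\in\alpha$ be adjacent to $w\in\kappa$. There is no collision $(v,s,w)$, so any vertex $v$ whose edge to $s$ has a head at $s$ in $G$ is adjacent to $w$. If that edge were an M-line, then $v\in\kappa\cup\alpha\subseteq\beta$, which is impossible. Thus $s$ is not an M-vertex, and $\mathrm{pa}_G(s)\subseteq\mathrm{pa}_G(w)$. Finally, (4.1) shows that all vertices of $\kappa$ have the same parents in $G$. So $\kappa$ is convertible.

(b) By Lemma 4.1(b), we may assume that $G$ and $H$ are reduced $T$-graphs. By (a), $\tau$ lies in a component $\tau'$ of $H$. If $\mathrm L\notin T$, then $\tau'$ is hard because it is nontrivial. If $\mathrm L\in T$, it is hard because $\tau$ is not plain. By symmetry, $\tau'=\tau$.

Suppose that $x\in\mathrm{pa}_G(\tau)\setminus\mathrm{pa}_H(\tau)$. In $H$, all edges between $\tau$ and $x$ point to $x$. So $G$ has no flag $x\to b-c$ in $\tau$, and $x$ is adjacent to all of $\tau$. Then $\tau$ is complete, since otherwise $H$ would have a collision at $x$ that $G$ lacks. A complete component without flags is soft, so $\tau$ has a flag $p\to b-c$ in $G$. This is a collision, so $p\to b\in H$. If $p$ and $x$ are nonadjacent, $(p,b,x)$ is a collision in $G$ only. If they are adjacent, then $p\to x\in H$, and $(p,x,c)$ is a collision in $H$ only. Hence there is no such $x$, and symmetry completes the proof. □

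We turn to the soft components.

LEMMA 4.3. *Let $\tau$ be an L-component of $G$, let $D\subsetneq\tau$ be nonempty and connected, and let $H$ be equivalent to $G$.*

(a) *If distinct vertices $x\in\mathrm{nb}_G(D)$ and $y\in\mathrm{bd}_G(D)$ feed $D$ in $H$, they are adjacent.*

(b) *If $H\subseteq G$ and every vertex of $\mathrm{nb}_G(D)$ feeds $D$ in $H$, then $D$ is detachable in $G$.*

(c) *Suppose that $D$ is detachable and $\mathrm{pa}_G(D)=\mathrm{pa}_G(\tau)$, the latter being automatic if $D$ contains a root. Then every vertex of $\mathrm{nb}_G(D)$ is a root.*

PROOF. A path from $x$ to $y$ through $D$ has no collider in $G$, so Lemma 2.1(c) gives (a). Part (b) follows from (a), and (c) is immediate. □

DEFINITION 4.3. A pair $(U,K)$ of soft components of an admissible graph is *mergeable* if $\alpha=\mathrm{pa}(K)\cap U$ is nonempty and complete, and $\mathrm{pa}(K)\setminus U\subseteq\mathrm{pa}(s)$ for all $s\in\alpha$.

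To *merge* the pair, turn the arrows from $U$ to $K$ into L-lines. The result is a CG, because all other parents of $K$ are parents of $U$. Merging is inverse to a split (L), so it preserves the model. By Lemma 4.1(a), it takes reduced graphs to reduced graphs. The next lemma is a relative form of Frydenberg's theorem on the largest CG.

LEMMA 4.4. *A reduced graph $F$ with no mergeable pair contains every equivalent reduced graph $H$.*

PROOF. Let $h$ be a height function for $H$. Call a parent $a$ of a component $K$ of $F$ *late* if $h(a)\ge\min_K h$. It suffices to show that there are no late parents. By Lemma 4.2(b), hard components have none. Let $K$ be soft.

*A parent $a$ of $K$ that lies in a hard component is not late.* By Lemma 4.2(b), its arrows into $K$ occur in $H$. A shortest path in $\{a\}\cup K$ from $a$ to any $v\in K$ contains no collision. By Lemma 2.1(b), $h(v)>h(a)$.

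*Two nonadjacent parents $a,p$ of $K$ are not late.* Put $t=\max\{h(a),h(p)\}$. Any chordless path from $a$ to $p$ through $K$ is a collision. Its interior lies in a soft component of $H$, so its end edges are arrows of $H$ and its interior has height above $t$. Let $D$ be a piece of $\{v\in K:h(v)>t\}$ that contains such an interior. If $D\ne K$, choose $w\in\mathrm{nb}_F(D)$. Then $h(w)\le t$, and $a,p,w$ all feed $D$ in $H$. By Lemma 4.3(a), $(a,w,p)$ is a chordless path through $K$. Hence $h(w)>t$, a contradiction. So $D=K$.

Suppose that late parents exist. In a topological order of the components of $F$, let $K$ be the first component that has one. Let $U$ be the last component that contains a late parent $a$ of $K$. Both are soft, and $a$ is adjacent to every other parent of $K$.

Let $p\in\mathrm{pa}_F(K)\setminus U$. If $a\to p\in F$, then $h(p)>h(a)$ by the choice of $K$. This makes $p$ late for $K$, contrary to the choice of $U$. Hence $p\to a\in F$.

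Next suppose that $s\in\mathrm{pa}_F(K)\cap U$ is not adjacent to some other parent $p$ of $K$. Neither is late, so $s\to a\leftarrow p$ is a collision of $H$. This is impossible, because $s-a$ is an L-line of $F$. Therefore $(U,K)$ is mergeable, a contradiction. □

The graph $F$ may have lost arrows that all minimal members share. The next lemma restores them.

LEMMA 4.5. *Let $N$ be reduced and equivalent to the members of $\mathcal G$. Let $\kappa$ be maximal among the detachable subsets of a soft component $\tau$ that contain no root. Then every minimal member $H\subseteq N$ satisfies $H\subseteq N^\kappa$.*

PROOF. Let $h$ be a height function for $H$. Let $\sigma$ be the lowest component of $H$ that meets $\kappa$, and let $t$ be its height. Then $\sigma\subseteq\tau$, and $\sigma$ is soft by Lemma 4.2(b). Any piece $\kappa'$ of $\sigma\cap\kappa$ satisfies
$$\mathrm{nb}_H(\kappa')\subseteq\mathrm{nb}_N(\kappa),\qquad \mathrm{pa}_H(\kappa')\subseteq\mathrm{bd}_N(\kappa).$$
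If $\kappa'\ne\sigma$, it is therefore detachable in $H$, contrary to Lemma 4.1(c). So $\sigma\subseteq\kappa$.

Let $D$ be the piece of $\{v\in\tau:h(v)\ge t\}$ that contains $\kappa$. Each piece of $D\setminus\sigma$ has a neighbor in $\sigma$, and is detachable in $N$ by Lemma 4.3(b). Hence $\mathrm{pa}_N(D)=\mathrm{pa}_N(\sigma)=\mathrm{pa}_N(\kappa)$. Since $\sigma$ contains no root of $\tau$, Lemma 4.3(c) shows that $D$ contains none.

If $D=\tau$, then $\mathrm{pa}_N(\kappa)=\mathrm{pa}_N(\tau)$, so the neighbors of $\kappa$ are roots lying in $D$. Thus $D\ne\tau$, and $D$ is detachable by Lemma 4.3(b). By maximality, $D=\kappa$. Every vertex of $\mathrm{nb}_N(\kappa)$ therefore has height below $t$, and feeds $\kappa$ in $H$. □

Call a reduced graph *rooted* if every detachable subset of each soft component contains a root of that component.

LEMMA 4.6. *Let $N$ be reduced and equivalent to the members of $\mathcal G$.*

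(a) *For each root $r$ of a soft component $\tau$, there is a minimal member $H\subseteq N$ in which all edges of $\tau$ at $r$ are arrows out of $r$. In $H_\tau$, every vertex is reached from $r$ by a descending path.*

(b) *If $N$ is rooted, then any CG $J$ that contains all minimal members $H\subseteq N$ contains $N$.*

PROOF. (a) The pieces of $\tau\setminus\{r\}$ can be detached one after another. By Lemma 4.1(b), the result contains a minimal member. For the last assertion, apply Lemma 2.1(b) to shortest paths from $r$ in $\tau$.

(b) Fix a minimal member $H_0\subseteq N$. Since both $N$ and $J$ contain $H_0$, it suffices to show that $J_\tau$ has no arrow for each component $\tau$ of $N$. If $\tau$ is hard, $(H_0)_\tau$ has no arrow by Lemma 4.2(a). If $\tau$ is soft and has no root, it has no detachable subset. Lemma 4.3(b), applied to a terminal component of $(H_0)_\tau$, then shows again that $(H_0)_\tau$ has no arrow.

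Otherwise, (a) shows that all roots lie in one component $\rho$ of $J_\tau$, and that no arrow of $J_\tau$ enters $\rho$. A piece of $\tau\setminus\rho$ would be fed by all its $N$-neighbors in $J$, and so in $H_0$. It would be a detachable set without a root. Hence $\rho=\tau$. □

THEOREM 4.1. *For every $T\subseteq\{\mathrm L,\mathrm A,\mathrm M\}$ and every equivalence class $\mathcal G$ of $T$-graphs, $\mathcal G^*$ can be labeled as a rooted reduced MCG that is equivalent to the members of $\mathcal G$. It is obtained from any member as follows, with soft components always labeled* L.

1. *Split hard components by* (R)*, and by* (X) *if $\mathrm L\in T$, until the graph is reduced.*
2. *Merge mergeable pairs until none remains.*
3. *Split off maximal detachable sets without roots until none remains.*

PROOF. Each step terminates, because the number of components changes monotonically within it. Each preserves the model, by Lemmas 3.3 and 3.4. Steps 2 and 3 keep the graph reduced, by Lemma 4.1(a). After Step 2 the graph contains all minimal members, by Lemmas 4.1(c) and 4.4. By Lemma 4.5, this remains true during Step 3. The final graph is rooted, so by Lemma 4.6(b) it is the smallest CG containing them. □

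From now on, $\mathcal G^*$ carries an admissible labeling that makes it equivalent to the members of $\mathcal G$. With such a labeling it is called a *$T$-essential graph*, and it determines $\mathcal G$.

REMARK 4.1. The labeling is unique unless $\mathrm A,\mathrm M\in T$. In that case there is a canonical choice, as for the maximally bidirected graphs of [12]. Call a vertex of a hard component *central* if it is the middle vertex of a chordless path of two lines that is not a collision. By T3, all lines at central vertices must be labeled A. By T2, so must every line whose ends are joined by a path of such lines. Label all other lines of hard components M. The result satisfies T2 and T3 and has the same collisions, so Lemma 3.4(a) applies.

PROPOSITION 4.1. *Let $\mathrm L\notin T$. The soft components of $\mathcal G^*$ have no flags. An arrow belongs to $\mathcal G^*$ iff it occurs in some member and is reversed in none.*

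PROOF. Let $p$ be a parent of a soft component $\tau$. Suppose that $D$ is a piece of the set of vertices of $\tau$ not adjacent to $p$. In $\Gamma_\tau$, all of $\mathrm{bd}(D)$ is adjacent to $p$. Two nonadjacent vertices of $\mathrm{bd}(D)$ would thus lie on a chordless cycle of length at least four through $p$ and $D$. Since $\Gamma_\tau$ is chordal, $D$ is detachable. But it has no root, a contradiction. Hence every vertex of $\tau$ is a root.

By Lemma 4.6(a), each line of a soft component occurs in both orientations in $\mathcal G$. By Lemma 4.2(a), each line of a hard component is a line in all members. Each arrow of $\mathcal G^*$ occurs in all minimal members, and so is reversed in no member. □

Thus $\mathcal G^*$ is the essential graph of [1] when $T=\varnothing$, and that of [3] when $T=\{\mathrm A\}$. If $\mathrm L\in T$, it is a member of $\mathcal G$. If $\mathrm L\notin T$ but $\mathrm A\in T$, it becomes a member when its soft components are labeled A. In particular, Theorem 3.2 of [3] follows.

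**5. Characterization of multitype essential graphs.** The conditions in the following theorem refer only to the given graph, and not to its equivalence class.

THEOREM 5.1. *Let $T\subseteq\{\mathrm L,\mathrm A,\mathrm M\}$. A graph $G$ with labeled lines is a $T$-essential graph if and only if it satisfies the following four conditions.*

G1: *$G$ is an admissible MCG.*

G2: *Every hard component $\tau$ has $B_\tau$ strongly connected and, if $\mathrm L\in T$, has no convertible subset.*

G3: *In every soft component, each detachable subset contains a root.*

G4: *If $(U,K)$ is mergeable, then no $r\in K$ satisfies $\mathrm{pa}(U)\subseteq\mathrm{pa}(r)$.*

PROOF. "Only if": G1 and G3 follow from Theorem 4.1. If G2 failed, a split followed by Lemma 4.1(b) would give a member with an arrow inside a hard component. This contradicts Lemma 4.2(a), applied to the graph constructed in Theorem 4.1.

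Suppose that $(U,K)$ and $r$ violate G4. After merging, $r$ is a root of $U\cup K$. By Lemma 4.6(a), some minimal member has a descending path from $r$ to $U$. This path is also descending in $G$, which is impossible because $G$ has an arrow from $U$ to $K$.

"If": By G1–G3, $G$ is reduced and rooted. By Lemma 4.1(b), the class $\mathcal G$ of $T$-graphs equivalent to $G$ is nonempty. Let $N$ be its essential graph, as constructed in Theorem 4.1. By Lemma 4.6(b), $G\subseteq N$.

Suppose that a component $\tau$ of $N$ contains more than one component of $G$. By Lemma 4.2(b), $\tau$ and these components are all soft. Let $U$ be the lowest of them and $K$ the second lowest, for a height function of $G$. Let $D$ be the piece of $\tau\setminus U$ that contains $K$. By Lemma 4.3(b), $D$ is detachable in $N$, so it contains a root of $\tau$.

Each piece of $D\setminus K$ is also detachable in $N$, and has a neighbor in $K$. This has two consequences. First, $K$ contains a root $r$ of $\tau$, by Lemma 4.3(c). Second, every vertex of $U$ adjacent to $D$ is adjacent to $K$, so that
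$$\mathrm{pa}_G(K)\cap U=\mathrm{nb}_N(D).$$
This set is nonempty and complete, and it consists of roots by Lemma 4.3(c). By the choice of $U$ and $K$, both $\mathrm{pa}_G(U)$ and $\mathrm{pa}_G(K)\setminus U$ lie in $\mathrm{pa}_N(\tau)$. Hence $(U,K)$ is mergeable and $\mathrm{pa}_G(U)\subseteq\mathrm{pa}_G(r)$, contrary to G4. So $G$ and $N$ have the same arrows and lines. □

COROLLARY 5.1. *Let $T=\{\mathrm A\}$ or $T=\{\mathrm A,\mathrm M\}$, and let $G$ be a $T$-graph. Its hard components are those that contain a chordless cycle of length at least four or a line of a collision. It has the arrows and lines of the essential graph of its class iff:*

(i) *$B_\tau$ is strongly connected for every hard component $\tau$;*

(ii) *there are no soft components $U,K$ such that $\mathrm{pa}(K)\cap U$ is nonempty and complete and $\mathrm{pa}(K)\setminus U=\mathrm{pa}(U)$.*

PROOF. A plain component $\tau$ of $G$ has no flags. All its vertices are therefore roots, and $\Gamma_\tau$ is chordal iff $G_\tau$ is. After the soft components are labeled L, G1 and G3 hold automatically, G2 becomes (i), and G4 becomes (ii). □

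Condition (ii) excludes Studený's legal merging [19] of soft components. For AMP graphs, the hard components are the strong components of [3], and a line $u-k$ gives the arc $(u,k)$ precisely when
$$\mathrm{pa}(u)\not\subseteq\mathrm{pa}(k)\quad\text{or}\quad \mathrm{nb}(k)\not\subseteq\mathrm{nb}(u)\cup\{u\}.$$
Thus one connectivity test replaces property S of [3], which ranges over the complete subsets of a component.

EXAMPLE 5.1. Take $p\to a-b\leftarrow q$, a chordless cycle $a-x-y-z-a$, and arrows from $p$ to $x,y,z$, with all lines labeled A. The blocking digraph is strongly connected, and this is an AMP essential graph. However, $\{x,y,z\}$ is convertible. For $T=\{\mathrm L,\mathrm A\}$, the essential graph has the arrows $a\to x$ and $a\to z$, the L-lines $x-y-z$, and the A-line $a-b$. So the second clause of G2 cannot be omitted.

PROPOSITION 5.1. *Conditions* G1–G4 *can be tested, and $\mathcal G^*$ can be constructed from any member of $\mathcal G$, in time polynomial in $|V|$.*

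PROOF. Each step of Theorem 4.1 makes at most $|V|$ splits or merges. Only the searches for convertible sets and for detachable sets without roots need comment. We use a pruning procedure of the kind used for monophonic convex hulls [6].

Let $\Gamma$ be an undirected graph and $W$ a vertex set. We seek the maximal connected subsets of $W$ whose boundary in $\Gamma$ is complete. While some piece of $W$ has two nonadjacent boundary vertices, take a shortest path between them through that piece, and delete its interior from $W$. A chordless path whose ends lie outside a set with complete boundary cannot meet that set. So no set of the desired kind loses a vertex. On termination, the pieces of $W$ are exactly the maximal sets sought.

For detachable sets without roots, take $\Gamma=\Gamma_\tau$. For each $s\in\tau$, let $W$ be the set of nonroots in $\tau\setminus\{s\}$. A largest set found is maximal.

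For convertible sets, take $\Gamma=G_\tau$. For each $s,k\in\tau$, let $W$ consist of those $v\in\tau\setminus\{s\}$ such that $\mathrm{pa}(v)=\mathrm{pa}(k)$, and no vertex of $\mathrm{nb}(v)\cup\{v\}$ is an M-vertex or has a parent outside $\mathrm{pa}(k)$. □

**6. The fourth Markov property.** For centered nonsingular Gaussian distributions, the four types in [7] have the following form. For each component write $X_\tau=\Lambda X_{\mathrm{pa}(\tau)}+\varepsilon_\tau$, where the errors of different components are independent and $\mathrm{Cov}(\varepsilon_\tau)=\Omega$. Missing edges impose zeros on the following matrices.

| Type | Missing line | Missing arrow |
|---|---|---|
| LWF | $\Omega^{-1}$ | $\Omega^{-1}\Lambda$ |
| AMP | $\Omega^{-1}$ | $\Lambda$ |
| MVR | $\Omega$ | $\Lambda$ |
| III | $\Omega$ | $\Omega^{-1}\Lambda$ |

Definition 4.1 commutes with renaming the vertices. Once type III is admitted, no rule for choosing a representative CG can do so.

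PROPOSITION 6.1. *There are a type III Gaussian model on ten vertices and a permutation $\theta$ that preserves it, such that no CG defining this model, with components of any of the four types, is preserved by $\theta$.*

PROOF. Let $G$ have the type III components $\tau:a-b-c-d$ and $\tau':a'-b'-c'-d'$, and the arrows $y\to c$, $y'\to c'$ and $a\to a'$. Let $\theta$ exchange primed and unprimed vertices. The errors $\varepsilon,\varepsilon'$ have tridiagonal covariance matrices $\Omega,\Omega'$. Since $\Omega_{ac}=0$, we have $X_a=\varepsilon_a$, and the model is
$$X_\tau=\gamma\,\Omega_{\cdot c}X_y+\varepsilon,\qquad X_{\tau'}=\gamma'\,\Omega'_{\cdot c'}X_{y'}+\eta,\qquad \eta=\delta\,\Omega'_{\cdot a'}\varepsilon_a+\varepsilon'.$$
The matrix $\Psi=\mathrm{Cov}(\eta)=\Omega'+\delta^2\Omega_{aa}\Omega'_{\cdot a'}\Omega'_{a'\cdot}$ is tridiagonal. Its column $c'$ equals that of $\Omega'$, and its column $a'$ is a positive multiple of that of $\Omega'$. Hence, for some $\lambda$,

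(6.1) $$X_\tau=\gamma\,\Omega_{\cdot c}X_y+\varepsilon,\qquad X_{\tau'}=\gamma'\,\Psi_{\cdot c'}X_{y'}+\eta,\qquad \mathrm{Cov}(\eta,\varepsilon)=\lambda\,\Psi_{\cdot a'}\Omega_{a\cdot},$$

where $X_y$, $X_{y'}$ and $(\varepsilon,\eta)$ are independent.

Conversely, let a nonsingular distribution have the form (6.1), with $\Omega$ and $\Psi$ tridiagonal. The regression of $\eta$ on $\varepsilon$ is $\lambda\Psi_{\cdot a'}\varepsilon_a$. Its residual covariance $\Omega'=\Psi-\lambda^2\Omega_{aa}\Psi_{\cdot a'}\Psi_{a'\cdot}$ is tridiagonal, with columns $c'$ and $a'$ related to those of $\Psi$ as before. Thus (6.1) describes the model exactly, and this description is symmetric under $\theta$.

Let $H$ define the same model. For $W\subseteq V$, the model of an induced subgraph on $W$ is recovered from the distributions in which each variable outside $W$ is independent of all others. So $G_W$ and $H_W$ define the same model. In particular, the skeletons agree. On a chordless triple $(u,v,w)$, the model is either $X_u\perp X_w$ or $X_u\perp X_w\mid X_v$. Call the triple *marginal* in the first case. By the table, the marginal triples are the configurations $u\to v\leftarrow w$, the AMP and MVR flags, and the MVR and type III paths of two lines.

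In $G$, the triples $(a,b,c)$ and $(b,c,d)$ are marginal, while $(y,c,b)$, $(y,c,d)$ and $(a',a,b)$ are not. Also, $X_b$ and $X_d$ can be correlated in the model on $\{y,b,c,d\}$. Therefore $H$ has none of $c\to b$, $c\to d$ and $c\to y$, and it does not have $b\to c\leftarrow d$. If exactly one of the edges $bc$ and $dc$ were an arrow, the component of $c$ would be AMP or MVR, and $(y,c,b)$ or $(y,c,d)$ would be marginal. So both are lines, of type MVR or III. Since $(y,c,b)$ is not marginal, the type is III.

Because $(a,b,c)$ is marginal, $a-b$ is a line of $H$. Because $(a',a,b)$ is not, the edge between $a$ and $a'$ is an arrow of $H$. This arrow is reversed by $\theta$. □

A canonical representative for models with type III components must therefore lie outside the family of CGs with these four types. We do not construct one here.
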